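\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\wn}[1]{\lVert#1\rVert_{\mathcal W}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\hS}{\hat{\mathbf{\Sigma}}}
\newcommand{\tS}{\tilde{\mathbf{\Sigma}}}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\bG}{\mathbf{\Gamma}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
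\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Near-Optimal Estimation of Shortest Path Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating, to spectral norm error $\epsilon\norm{\bS}_2$, a Gaussian covariance matrix $\bS\in\R^{d\times d}$ whose entries are a function of shortest path distance in a known graph of diameter $D$. Let $r$ be an upper bound on the effective rank $\Tr(\bS)/\norm{\bS}_2$, such as the rank. Maity and Musco solve this problem by reading $O(\sqrt D)$ entries from each of $O(r^2\log D/\epsilon^2)$ samples.

We show that, on every graph, it suffices to read $\tilde O(r/\epsilon^2)$ entries from each of $O(r/\epsilon^2)$ samples. The number of entries is nearly logarithmic in $D$, and the number of samples is linear in $r$ and independent of $D$. We also show that for any $s\ge\sqrt D$, it suffices to read $O(s)$ entries from each of $\tilde O((r^2D/s^2+\min\{r,D\})/\epsilon^2)$ samples.

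We prove matching lower bounds, and so determine the whole worst-case tradeoff between entries and samples up to logarithmic factors. Without a rank assumption we determine it up to constants: it is $\Theta(d^2D/(s^2\epsilon^2))$ when $d\ge 2D$. This closes the factor $D$ gap left by Maity and Musco and answers their question about a tradeoff for general graphs.
\end{abstract}

\section{Introduction}
An unstructured covariance matrix $\bS\in\R^{d\times d}$ can only be learned if every coordinate is observed. Given full Gaussian samples, the empirical covariance has error $\epsilon\norm{\bS}_2$ after $O(r/\epsilon^2)$ samples, where $r$ bounds the \emph{effective rank} $\Tr(\bS)/\norm{\bS}_2$ \cite{KL17}. When each coordinate needs its own sensor, one would like to use structure in $\bS$ to leave most coordinates unread. Two costs then compete:
\begin{enumerate}
\item \textbf{Vector sample complexity (VSC):} how many independent vectors are drawn.
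\item \textbf{Entry sample complexity (ESC):} the size of the set of coordinates that is read, this set being the same for all vectors.
\end{enumerate}

\subsection{Structured Covariance Estimation}
These costs are best understood for Toeplitz matrices. Eldar, Li, Musco and Musco \cite{ELMM20} analyze \emph{sparse rulers}, which are small sets of integers whose differences cover all lags. They obtain ESC $O(d^\alpha)$ with VSC $\tilde O(d^{2-2\alpha}/\epsilon^2)$ for $\alpha\in[1/2,1]$. For Toeplitz matrices of low rank or low effective rank they also give bounds that depend only polylogarithmically on $d$, using the fact that the samples are nearly Fourier sparse. For circulant matrices close to rank $k$, ESC $\tilde O(\sqrt k)$ is possible with a Frobenius norm guarantee \cite{LLMM20}. More recent work on rulers treats quantized samples \cite{CC26}. All of these results concern measurements arranged on a line or a circle.

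\subsection{Shortest Path Covariance Matrices}
Maity and Musco \cite{MM20} study the following extension to general graphs. Paths give Toeplitz matrices, and cycles give circulant ones.

\begin{definition}[Shortest Path Covariance Matrix \cite{MM20}]
Let $G$ be a connected unweighted graph on $V=[d]$ with diameter $D\ge1$. A shortest path covariance matrix on $G$ is a positive semidefinite matrix of the form $\bS_{i,j}=a_{\dist(i,j)}$, where $a_0,\ldots,a_D\in\R$.
\end{definition}

Their algorithm places a sparse ruler along a shortest path of length $D$. With failure probability $\delta$, it has
\begin{align}\label{eq:old}
\text{ESC } O(\sqrt D)\qquad\text{and}\qquad\text{VSC } O\!\left(r^2\log(D/\delta)/\epsilon^2\right).
\end{align}
Here $r$ may be $d$, the rank, or (by their near low-rank theorem) any bound on the effective rank. To our knowledge, \eqref{eq:old} is the best previous result for general graphs. For $r=d$ and ESC $O(\sqrt D)$ they prove a VSC lower bound of $\Omega(d^2/(D\epsilon^2))$, which is nearly attained on paths and on stars with equal branches. They ask whether it can be attained in general, and whether reading more entries can smoothly reduce the VSC.

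\subsection{Our Contributions}
Our main result improves both costs in \eqref{eq:old}. Throughout, a tilde on $O$ or $\Theta$ hides powers of $\log(rD/\epsilon)$.

\begin{theorem}[Main Theorem -- Informal]\label{thm:intro}
Let $\bS$ be a shortest path covariance matrix of effective rank at most $r$, on any graph of diameter $D$. From samples of $\mathcal N(\bv 0,\bS)$ one can compute $\tS$ with $\norm{\tS-\bS}_2\le\epsilon\norm{\bS}_2$ using any of the following:
\begin{enumerate}
\item ESC $\tilde O(r\log(1/\delta)/\epsilon^2)$ and VSC $O((r+\log(1/\delta))/\epsilon^2)$ (Theorem \ref{thm:random}).
\item ESC $O(s)$ and VSC $O(\min\{r^2,d^2D/s^2\}\log(1/\delta)/\epsilon^2)$, for $\sqrt D\le s\le d$ (Theorem \ref{thm:ruler}).
\item ESC $O(s)$ and VSC $\tilde O((r^2D/s^2+\min\{r,D\})/\epsilon^2)$, for $s\ge\sqrt D$ (Theorem \ref{thm:tradeoff}).
\end{enumerate}
The failure probability is at most $\delta$ in the first two cases and $1/10$ in the third.
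\end{theorem}

For constant $r,\epsilon,\delta$, the first bound replaces $\sqrt D$ entries and $\log D$ samples by $O(\log D\,(\log\log D)^3)$ entries and $O(1)$ samples. The second bound, at $s=\sqrt D$, removes the $\log D$ from \eqref{eq:old} for every $r$. Together, the three bounds are essentially best possible.

\begin{theorem}[Lower Bound -- Informal]
Up to logarithmic factors, in the thresholds as well as the values, the optimal VSC at ESC $s$, in the worst case over graphs of diameter at most $D$ and effective rank at most $r$, is
\begin{align*}
\begin{cases}
\infty & \text{if } s\ll\min\{\sqrt D,\ r/\epsilon^2\},\\
\left(r^2D/s^2+\min\{r,D\}\right)/\epsilon^2 & \text{if } \sqrt D\ll s\ll r/\epsilon^2,\\
\min\{r,D\}/\epsilon^2 & \text{if } s\gg r/\epsilon^2.
\end{cases}
\end{align*}
With no rank assumption, $d\ge2D$, and $C\sqrt D\le s\le d$ for a large constant $C$, it is $\Theta(d^2D/(s^2\epsilon^2))$.
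\end{theorem}

The lower bounds are Theorems \ref{thm:lower1} and \ref{thm:lower2}. The last case above is attained by Theorem \ref{thm:random} if $r\le D$ and by Theorem \ref{thm:tradeoff} otherwise. In particular the least possible ESC is $\tilde\Theta(\min\{\sqrt D,r/\epsilon^2\})$, and at ESC $O(\sqrt D)$ the rate $d^2/(D\epsilon^2)$ is unattainable even on trees. Individual graphs, such as paths, can be easier than the worst case.

Finally, we show that \emph{exact} low rank is very restrictive. On any graph other than a path or a cycle, the rank is either at most $2$ or larger than $D/6$ (Section \ref{sec:rank}). This is why we work with the effective rank.

\subsection{Our Techniques}
With $o(\sqrt D)$ entries, most distances are never observed, so we cannot estimate the $a_t$ one at a time. Instead we read uniformly random nodes and fit a positive semidefinite shortest path matrix to what we see. Random submatrices are known to reflect the spectrum of a \emph{fixed} matrix \cite{RV07,BCJ20}, but we need a statement that holds for all candidate fits at once. Restricting a candidate to one long shortest path shows that it is a mixture of the matrices $[\cos(\theta\dist(i,j))]_{i,j}$. These need not be positive semidefinite, but there are effectively only $O(D)$ of them. Hence the candidates have small Rademacher chaos complexity, a notion used by Ying and Campbell \cite{YC10} in kernel learning. A theorem of Srebro, Sridharan and Tewari \cite{SST10} then gives the uniformity we need.

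For the tradeoff we use rulers that measure each distance many times. Distances close to $D$ cannot be repeated along a single path, so we measure them elsewhere, in proportion to their frequency in $G$. Repeated measurements may also be strongly correlated. We show that the part of the error that does not average out has small Fourier $\ell_1$ norm, and remove it using a random submatrix.

The lower bounds use Assouad's method (see \cite{Tsy09}), on graphs where many distances connect one large set of nodes to many smaller ones. To make these distances hard to measure with few nodes, we adapt a counting argument of Erd\H{o}s and Newman \cite{EN77}.

\section{Background and Problem Formulation}

\subsection{Notation and Technical Tools}
The letters $C,c$ denote positive absolute constants whose values may change from line to line. For lists of indices $X,Y$, possibly with repetitions, $\bv B_{X,Y}$ is the corresponding submatrix of $\bv B$. We write $\one_X$ for the indicator vector of a set and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. A \emph{geodesic} is a shortest path. In expectations, $\sigma$ is a vector of independent uniform signs.

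For a class $\mathcal F$ of functions on $V$, define the worst-case Rademacher complexity
\[
\mathcal R_N(\mathcal F)=\max_{y_1,\ldots,y_N\in V}\ \E\sup_{f\in\mathcal F}\Big|\frac1N\sum_{i=1}^N\sigma_if(y_i)\Big|.
\]
In the following facts, $N\ge3$ and $0<\delta\le1/2$. The first is Theorem 1 of \cite{SST10} for the squared loss, followed by the AM--GM inequality.

\begin{fact}[Uniform Norm Comparison \cite{SST10}]\label{fact:sst}
Let $\mathcal F$ consist of functions $V\to[-1,1]$, and let $y_1,\ldots,y_N$ be independent uniform nodes. With probability $\ge1-\delta$, every $f\in\mathcal F$ satisfies
\[
\frac1d\sum_{y\in V}f(y)^2\le\frac2N\sum_{i=1}^Nf(y_i)^2+C\left(\mathcal R_N(\mathcal F)^2\log^3N+\frac{\log(1/\delta)}N\right).
\]
\end{fact}

\begin{fact}[{Sums of Rank-One Matrices \cite[Lemma 1]{Oli10}}]\label{fact:rud}
Let $\bv y_1,\ldots,\bv y_N$ be i.i.d.\ vectors with $\norm{\bv y_i}_2^2\le b$. With probability $\ge1-\delta$,
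$\norm{\frac1N\sum_i\bv y_i\bv y_i^T}_2\le C(\norm{\E\bv y_1\bv y_1^T}_2+b\log(N/\delta)/N)$.
\end{fact}

\begin{fact}[{Empirical Covariance \cite[Corollary 2]{KL17}}]\label{fact:kl}
Let $\hat\bG$ be the empirical covariance of $n$ samples from $\mathcal N(\bv0,\bG)$, and let $z=(\Tr(\bG)+\norm{\bG}_2\log(1/\delta))/n$. With probability $\ge1-\delta$, $\norm{\hat\bG-\bG}_2\le C(\sqrt{z\norm{\bG}_2}+z)$.
\end{fact}

\begin{fact}[Maximum of Quadratic Forms]\label{fact:chaos}
If $\bv B_1,\ldots,\bv B_q\in\mathbb C^{N\times N}$ have entries of modulus at most $1$, then $\E\max_k|\sigma^T\bv B_k\sigma|\le CN\log(2q)$.
\end{fact}
Indeed, $|\Tr(\bv B_k)|$ and $\norm{\bv B_k}_F$ are at most $N$. So the Hanson--Wright inequality \cite{RV13} gives $\Pr[|\sigma^T\bv B_k\sigma|>uN]\le Ce^{-cu}$, and a union bound applies.

\begin{fact}[Classical Fourier Analysis]\label{fact:fourier}
(i) (Carath\'eodory) If the real Toeplitz matrix $[a_{|i-j|}]_{i,j=0}^D$ is positive semidefinite, there is a nonnegative measure $\nu$ of mass $a_0$ with $a_t=\int\cos(t\theta)\,d\nu(\theta)$ for $0\le t\le D$.
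(ii) (From Bernstein's derivative inequality) The modulus of a trigonometric polynomial of degree at most $D$ reaches at least half of its supremum on any grid of $8D$ equally spaced points.
\end{fact}

Let $\omega=e^{2\pi\mathrm i/(D+1)}$. Expanding $\bv b\in\R^{D+1}$ as $b_t=\sum_{k=0}^D\check b_k\omega^{kt}$, we define the \emph{Wiener norm} $\wn{\bv b}=\sum_k|\check b_k|$. It is submultiplicative under entrywise products. By summing a geometric series, the indicator of an interval has Wiener norm $O(\log(3D))$.

\subsection{The Estimation Problem}
An algorithm knows $G$ and a bound $r\ge1$ on the effective rank of $\bS\ne\bv0$. It chooses a set $S\subseteq V$, possibly at random, and then sees the coordinates in $S$ of $n$ independent samples $\x^{(l)}\sim\mathcal N(\bv0,\bS)$. It must output $\tS$ with
\begin{align}\label{eq:goal}
\norm{\tS-\bS}_2\le\epsilon\norm{\bS}_2,
\end{align}
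where $0<\epsilon\le1/2$.

Let $\A_t$ be the $0/1$ matrix indicating the pairs at distance $t$, and let $\M(\bv b)=\sum_tb_t\A_t$, so that $\bS=\M(\bv a)$. Let $p_t=\one^T\A_t\one/d^2$. Then $p_t>0$, $\sum_tp_t=1$ and $\norm{\M(\bv b)}_F^2=d^2\sum_tp_tb_t^2$. Let $m_t(S)$ count the ordered pairs in $S$ at distance $t$. We put $\tau=\norm{\bS}_2/d$, so that the effective rank assumption reads
\[
a_0\le r\tau .
\]
Finally, let $\hS=\frac1n\sum_l\x^{(l)}\x^{(l)T}$ and $\bD=\hS-\bS$. Algorithms only have access to $\hS_{S,S}$. For standard Gaussian $\bv g$, the variance of $\bv g^T\bv H\bv g$ is at most $2\norm{\bv H}_F^2$. So for any fixed real $\bv B$,
\begin{align}\label{eq:var}
\E\langle\bv B,\bD\rangle^2\le\frac2n\norm{\bS^{1/2}\bv B\bS^{1/2}}_F^2,\qquad\text{and in particular}\qquad\E\bD_{i,j}^2\le\frac{2a_0^2}n.
\end{align}

\section{Main Results}
We first develop two ways of choosing entries, random submatrices and redundant rulers. We then state the algorithms and bound their sample complexity.

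\subsection{Random Submatrices}
In this subsection $X$ and $Y$ are independent lists, each of $N\ge3$ independent uniform nodes. For a sufficiently large $C$, set
\begin{align}\label{eq:lambda}
\lambda=C\cdot\frac{\log(3D)\log^3N+\log(1/\delta)}N .
\end{align}
Our key lemma says that any two shortest path covariance matrices that are close on $X$ are close on all of $V$.

\begin{lemma}\label{lem:psd}
With probability $\ge1-\delta$, the following holds for all shortest path covariance matrices $\bG,\bG'$ on $G$ simultaneously. Writing $\eta=\lambda(\bG_{1,1}+\bG'_{1,1})$,
\[
\frac{\norm{\bG-\bG'}_2}d\le\frac{2\norm{(\bG-\bG')_{X,X}}_2}N+2\sqrt{\frac{\eta\norm{\bG+\bG'}_2}d}+\eta .
\]
\end{lemma}
\begin{proof}
Let $\mathcal F$ be the set of $f\in\R^V$ such that $ff^T\preceq\bv K$ for some shortest path covariance matrix $\bv K$ with diagonal at most $1$. These functions are bounded by $1$. On a geodesic of length $D$, $\bv K$ is a positive semidefinite Toeplitz matrix in which every distance occurs. By Fact \ref{fact:fourier}(i), $\bv K_{i,j}=\int\cos(\theta\dist(i,j))\,d\nu(\theta)$ for \emph{all} $i,j\in V$, where $\nu$ has mass at most $1$. So for any nodes $y_1,\ldots,y_N$,
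\[
\Big(\sum_i\sigma_if(y_i)\Big)^2\le\sum_{i,j}\sigma_i\sigma_j\bv K_{y_i,y_j}\le\sup_\theta\Big|\sum_{i,j}\sigma_i\sigma_j\cos(\theta\dist(y_i,y_j))\Big|.
\]
The right side does not depend on $f$. By Facts \ref{fact:fourier}(ii) and \ref{fact:chaos}, its expectation is $O(N\log(3D))$. Thus $\mathcal R_N(\mathcal F)^2\le C\log(3D)/N$. We work on the event given by Fact \ref{fact:sst} for $\mathcal F$ and $X$.

Let $\bPhi=[\bG^{1/2},\ \bG'^{1/2}]$ and $\bv J=\diag(\bI,-\bI)$, so that $\bPhi\bPhi^T=\bG+\bG'$ and $\bPhi\bv J\bPhi^T=\bG-\bG'$. We may assume $\eta>0$. For every unit vector $\bv w$, the function $\bPhi\bv w/(\bG_{1,1}+\bG'_{1,1})^{1/2}$ lies in $\mathcal F$. Letting $\bv P=\bPhi/\sqrt d$, and letting $\bPhi_X$ consist of the rows listed in $X$, we get
\[
\bv P^T\bv P\preceq\tfrac2N\bPhi_X^T\bPhi_X+\eta\bI .
\]
If $\bv P^T\bv P\preceq\bv R^T\bv R$, then $\bv P$ is a contraction times $\bv R$. Taking $\bv R$ to be $\sqrt{2/N}\,\bPhi_X$ stacked on $\sqrt\eta\,\bI$ gives $\bv P=\sqrt{2/N}\,\bv U\bPhi_X+\bv Z$, with $\norm{\bv U}_2\le1$ and $\norm{\bv Z}_2\le\sqrt\eta$. Expanding $(\bv P-\bv Z)\bv J(\bv P-\bv Z)^T$,
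\[
\frac{\bG-\bG'}d=\frac2N\bv U(\bG-\bG')_{X,X}\bv U^T+\bv Z\bv J\bv P^T+\bv P\bv J\bv Z^T-\bv Z\bv J\bv Z^T.
\]
The lemma follows since $\norm{\bv P}_2^2=\norm{\bG+\bG'}_2/d$.
\end{proof}

We also need a version that does not assume positive semidefiniteness.

\begin{lemma}\label{lem:wiener}
With probability $\ge1-2\delta$, every $\bv b\in\R^{D+1}$ satisfies
\[
\norm{\M(\bv b)}_2/d\le2\norm{\M(\bv b)_{X,Y}}_2/N+3\sqrt\lambda\,\wn{\bv b}.
\]
\end{lemma}
\begin{proof}
Fix a list of nodes $Z=(z_1,\ldots,z_q)$. Let $\mathcal F_Z$ consist of the functions
\[
f(y)=q^{-1/2}\sum_jw_jb_{\dist(z_j,y)},\qquad\text{for real $\bv w,\bv b$ with }\norm{\bv w}_2\le1,\ \wn{\bv b}\le1 .
\]
We can write $f(y)=\sum_k\check b_k\bv w^T\psi_k(y)$, where $\psi_k(y)=q^{-1/2}(\omega^{k\dist(z_j,y)})_{j\le q}$ is a unit vector. Hence $|f|\le1$ and
\[
\Big(\sum_i\sigma_if(y_i)\Big)^2\le\max_{0\le k\le D}\Big\|\sum_i\sigma_i\psi_k(y_i)\Big\|_2^2 .
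\]
Fact \ref{fact:chaos} gives $\mathcal R_N(\mathcal F_Z)^2\le C\log(3D)/N$. Now apply Fact \ref{fact:sst} to a uniform list $U$ of length $N$, and take the supremum over $\bv w$. With probability $\ge1-\delta$, for all $\bv b$,
\[
\frac{\norm{\M(\bv b)_{Z,V}}_2}{\sqrt{qd}}\le\sqrt2\,\frac{\norm{\M(\bv b)_{Z,U}}_2}{\sqrt{qN}}+\sqrt\lambda\,\wn{\bv b}.
\]
Use this with $(Z,U)=(V,X)$ and then, conditionally on $X$, with $(Z,U)=(X,Y)$. Since $\M(\bv b)$ is symmetric, the two inequalities combine to give the claim.
\end{proof}

\subsection{Redundant Rulers on Graphs}
As in \cite{MM20}, we fix a geodesic of length $D$, whose nodes we refer to as $0,\ldots,D$. The following construction is a variant of the rulers in \cite{ELMM20}.

\begin{proposition}\label{prop:ruler}
For each integer $1\le m\le D$, there is an explicit set $R$ of $O(\sqrt{mD})$ nodes with $m_t(R)\ge m$ for all $t\le D-m$.
\end{proposition}
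\begin{proof}
Let $k=\lceil\sqrt{D/m}\rceil$. Take the nodes of the geodesic that are multiples of $k$ or lie within distance $mk$ of either end. If $t\le D-mk$, use the $m$ pairs $(i,i+t)$ with $0\le i<mk$ and $k\mid i+t$. If $D-mk<t\le D-m$, use those with $0\le i<m$.
\end{proof}

The $m$ largest distances are handled by leaving the geodesic. The proof uses rounding at a vertex of a polytope, a standard device in discrepancy theory.

\begin{proposition}\label{prop:round}
For any set $T$ of $m$ distances and any $1\le s\le d$, linear programming finds a set $R'$ of at most $2(s+m+1)$ nodes with $m_t(R')\ge s^2p_t$ for all $t\in T$.
\end{proposition}
\begin{proof}
Given nonnegative vectors $\bv g_t\in\R^V$ for $t\in T$, consider the polytope of $\bv y\in[0,1]^V$ with $\one^T\bv y=s$ and $\bv g_t^T\bv y=\frac sd\bv g_t^T\one$ for all $t\in T$. It contains $\frac sd\one$, and each of its vertices has at most $m+1$ fractional coordinates. The support $X$ of a vertex therefore has $|X|\le s+m+1$ and $\bv g_t^T\one_X\ge\frac sd\bv g_t^T\one$.

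Obtain $X$ in this way from $\bv g_t=\A_t\one$, and then $Y$ from $\bv g_t=\A_t\one_X$. Then $\one_X^T\A_t\one_Y\ge s^2p_t$, so we may take $R'=X\cup Y$.
\end{proof}

These propositions give the optimal tradeoff when $r=d$. For smaller $r$ we must also control correlations between the chosen entries. We do so with a randomized version of each.

\begin{lemma}\label{lem:near}
For each integer $1\le m\le D$, reading $O(\sqrt{mD})$ entries gives estimates $\hat a_t=a_t+u_t+v_t$ for $t\le D-m$ such that, with probability $\ge0.99$,
\[
\sum_{t\le D-m}p_tu_t^2\le\frac{Ca_0^2}{nm}\qquad\text{and}\qquad\wn{\bv v}\le\frac{Ca_0\log^2(3D)}{\sqrt n},
\]
where we set $v_t=0$ for $t>D-m$.
\end{lemma}
\begin{proof}
The $O(\log(3D))$ intervals $T_\ell=\{t\ge0:D-2\ell<t\le D-\ell\}$, for $\ell\in\{m,2m,4m,\ldots\}$ with $\ell\le D$, partition $\{0,\ldots,D-m\}$. Fix $\ell$, and let
\[
I=\{0,\ldots,\ell-1\},\qquad J=\{j\ge0:D-2\ell<j\le D\}.
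\]
Then $i+t\in J$ whenever $i\in I$ and $t\in T_\ell$. Read independent random subsets $P\subseteq I$ and $Q\subseteq J$, in which each element is kept independently with probability $\sqrt{m/\ell}$. For $t\in T_\ell$, let $\hat a_t$ be the average of $\hS_{i,i+t}$ over $I_t=\{i\in P:i+t\in Q\}$. If $I_t$ is empty, use instead one pair at distance $t$ from Proposition \ref{prop:ruler} with multiplicity $1$.

The expected number of nodes is at most $O(\sqrt D)+\sum_\ell3\sqrt{m\ell}=O(\sqrt{mD})$. We abort if the number exceeds $300$ times this bound, which has probability at most $1/300$. The expectations below refer to the procedure without aborting. Define
\[
v_t=\frac1\ell\sum_{i\in I}\bD_{i,i+t},\qquad u_t=\hat a_t-a_t-v_t\qquad(t\in T_\ell).
\]

\emph{Bounding $u_t$.} The set $I_t$ contains each $i\in I$ independently with probability $m/\ell$. Given $|I_t|=h\ge1$, it is a uniform subset of size $h$. So, given also the samples, $u_t$ has mean zero and variance at most $\frac1{h\ell}\sum_{i\in I}\bD_{i,i+t}^2$. By \eqref{eq:var},
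\[
\E[u_t^2\mid |I_t|=h]\le\frac{8a_0^2}{n(h+1)},
\]
and this also holds for $h=0$ by the triangle inequality. A binomial variable $h$ with mean $m$ has $\E\frac1{h+1}\le\frac1m$. Hence $\E u_t^2\le8a_0^2/(nm)$.

\emph{Bounding $\bv v$.} On $T_\ell$, the vector $\bv v$ agrees with the vector $\bv b$ defined by $b_t=\frac1\ell\sum\bD_{i,j}$, where the sum is over $i\in I$ and $j\in J$ with $j-i\equiv t\pmod{D+1}$. For $\x\sim\mathcal N(\bv0,\bS)$, put $\xi_k=\sum_{i\in I}\x_i\omega^{ki}$ and $\zeta_k=\sum_{j\in J}\x_j\omega^{-kj}$. Then $\check b_k$ is the centered average of $n$ independent copies of $\xi_k\zeta_k/(\ell(D+1))$. Gaussianity gives $\E|\xi_k|^4\le3(\E|\xi_k|^2)^2$, and likewise for $\zeta_k$. So
\[
\E|\check b_k|\le\frac{(3\,\E|\xi_k|^2\,\E|\zeta_k|^2)^{1/2}}{\ell(D+1)\sqrt n}.
\]
By Parseval's identity, $\sum_k\E|\xi_k|^2=(D+1)\ell a_0$ and $\sum_k\E|\zeta_k|^2\le2(D+1)\ell a_0$. Cauchy--Schwarz now gives $\E\wn{\bv b}\le a_0\sqrt{6/n}$. Multiplying by the indicator of $T_\ell$ and summing over $\ell$, we obtain $\E\wn{\bv v}\le Ca_0\log^2(3D)/\sqrt n$. Markov's inequality finishes the proof.
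\end{proof}

\begin{lemma}\label{lem:far}
Let $T$ be a set of $m$ distances and let $N\ge Cm\log(3m)$. Reading at most $2N$ entries gives estimates $\hat a_t$ such that, with probability $\ge0.99$,
\[
\sum_{t\in T}p_t(\hat a_t-a_t)^2\le\frac{Cm}n\left(\tau+\frac{a_0\log N}N\right)^2.
\]
\end{lemma}
\begin{proof}
Given nonzero nonnegative vectors $\bv g_t$ for $t\in T$, draw $y_1,\ldots,y_N$ independently from
\[
q(y)=\frac1{2d}+\frac1{2m}\sum_{t\in T}\frac{\bv g_t(y)}{\bv g_t^T\one}.
\]
Set $\bv w=\sum_i\one_{\{y_i\}}/(Nd\,q(y_i))$ and $\bv W=\diag(\bv w)$. We claim that with probability $\ge0.999$,
\begin{align}\label{eq:weights}
\bv g_t^T\bv w\ge\frac{\bv g_t^T\one}{2d}\ \text{ for all }t\in T,\qquad
\norm{\bS^{1/2}\bv W\bS^{1/2}}_2\le\Lambda:=C\left(\tau+\frac{a_0\log N}N\right).
\end{align}
The ratio $d\,\bv g_t^T\bv w/\bv g_t^T\one$ is an average of $N$ independent variables in $[0,2m]$ with mean $1$. By the Chernoff bound it is below $1/2$ with probability at most $e^{-N/(16m)}$, which gives the first part. For the second, apply Fact \ref{fact:rud} to the vectors $\bS^{1/2}\one_{\{y_i\}}/\sqrt{d\,q(y_i)}$. They have squared norm at most $2a_0$ and second moment matrix $\bS/d$.

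Construct $\bv w$ from $\bv g_t=\A_t\one$, and then $\bv w'$ from $\bv g_t=\A_t\bv w$, aborting if the first part of \eqref{eq:weights} fails. When \eqref{eq:weights} holds both times, $z_t:=\bv w^T\A_t\bv w'\ge p_t/4$. The estimate $\hat a_t=\langle\bv W\A_t\bv W',\hS\rangle/z_t$ is unbiased. By \eqref{eq:var}, conditionally on the weights,
\[
p_t\,\E(\hat a_t-a_t)^2\le\frac{2p_t\Lambda^2}{nz_t^2}\norm{\bv W^{1/2}\A_t\bv W'^{1/2}}_F^2=\frac{2p_t\Lambda^2}{nz_t}\le\frac{8\Lambda^2}n .
\]
Sum over $t\in T$ and apply Markov's inequality.
\end{proof}

\subsection{Shortest Path Covariance Estimation Algorithms}
There is one algorithm for each part of Theorem \ref{thm:intro}. Each chooses all of its entries before seeing any data, and every optimization step is a linear or semidefinite program of polynomial size.

\begin{algorithm}[ht]
\textbf{Input:} Graph $G$, integer $N$, access to $n$ samples.\\
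Read a list $X$ of $N$ independent uniform nodes. Let $\hat a_0=\hS_{y,y}$ for its first node $y$.\\
Return the $\tS$ that minimizes $\norm{(\tS-\hS)_{X,X}}_2$ subject to $\tS=\M(\bv b)\succeq\bv0$ and $b_0\le2\hat a_0$.
\caption{Covariance Estimation with Random Nodes}\label{alg:random}
\end{algorithm}

\begin{algorithm}[ht]
\textbf{Input:} Graph $G$, budget $\sqrt D\le s\le d$, failure probability $\delta$, access to $n$ samples.\\
Set $m=\min\{D+1,\lceil s^2/D\rceil\}$.\\
Let $S$ be the set from Proposition \ref{prop:round} for the $m$ largest distances. If $m\le D$, add the set from Proposition \ref{prop:ruler}.\\
Split the samples into $\lceil C\log(1/\delta)\rceil$ equal batches. For each batch form $\M(\hat{\bv a})$, where $\hat a_t$ is the average empirical covariance over the pairs in $S$ at distance $t$.\\
Return the batch estimate that is the center of the smallest Frobenius norm ball containing more than half of the batch estimates.
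\caption{Covariance Estimation with a Redundant Ruler}\label{alg:ruler}
\end{algorithm}

\begin{algorithm}[ht]
\textbf{Input:} Graph $G$, bound $r$, budget $s\ge\sqrt D$, access to $n$ samples.\\
Replace $s$ by $\min\{s,\sqrt{r\max\{r,D\}}\}$.\\
Set $L=\log(3s)$, $m=\min\{D+1,\lceil s^2/(DL^2)\rceil\}$ and $N=\lceil Cs\rceil$.\\
Compute $\hat a_t$ for the $m$ largest distances by Lemma \ref{lem:far}. If $m=D+1$, return $\M(\hat{\bv a})$.\\
Compute the remaining $\hat a_t$ by Lemma \ref{lem:near}.\\
Read two further lists $X,Y$, each of $N$ independent uniform nodes.\\
Return $\M(\tilde{\bv a})$, where $\tilde{\bv a}$ minimizes
$\Psi(\bv b)=\frac1N\norm{(\M(\bv b)-\hS)_{X,Y}}_2+\frac{L^2}{\sqrt s}\wn{\bv b-\hat{\bv a}}$.
\caption{Covariance Estimation with a Corrected Ruler}\label{alg:tradeoff}
\end{algorithm}

\subsection{Sample Complexity Bounds}

\begin{theorem}[Algorithm \ref{alg:random} Sample Complexity Bound]\label{thm:random}
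Let $\bS$ be a shortest path covariance matrix with effective rank at most $r$ on a graph of diameter $D$, and let $0<\epsilon,\delta\le1/2$. Algorithm \ref{alg:random} achieves \eqref{eq:goal} with probability $\ge1-\delta$ whenever its ESC $N$ and VSC $n$ satisfy
\[
N\ge\frac{Cr}{\epsilon^2}\left(\log(3D)\log^3\frac{r\log(3D)}\epsilon+\log\frac1\delta\right),\qquad n\ge C\cdot\frac{r+\log(1/\delta)}{\epsilon^2}.
\]
\end{theorem}
\begin{proof}
We use four events, each with failure probability at most $\delta/4$. The first is that of Lemma \ref{lem:psd}. By the choice of $N$, it holds with $\lambda\le c\epsilon^2/r$, where $c$ is as small as we wish. The second is $a_0/2\le\hat a_0\le3a_0/2$, from Fact \ref{fact:kl} in dimension one. The third comes from Fact \ref{fact:rud}, applied to the columns of $\bS^{1/2}$ listed in $X$:
\begin{align}\label{eq:subnorm}
\norm{\bS_{X,X}}_2/N\le C\left(\tau+a_0\log(N/\delta)/N\right).
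\end{align}
Here the right side is $O(\tau)$. Since also $\Tr(\bS_{X,X})/N=a_0\le r\tau$, Fact \ref{fact:kl} applied conditionally on $X$ gives the fourth event, $\norm{\bD_{X,X}}_2/N\le\epsilon\tau/16$.

On these events $\bS$ is feasible in Algorithm \ref{alg:random}, so $\norm{(\tS-\bS)_{X,X}}_2\le2\norm{\bD_{X,X}}_2$. Also $\tS_{1,1}\le3a_0$. Let $e=\norm{\tS-\bS}_2/d$, and note that $\norm{\tS+\bS}_2/d\le2\tau+e$. Lemma \ref{lem:psd} applies with $\eta\le4a_0\lambda\le4c\epsilon^2\tau$, and gives
\[
e\le\frac{\epsilon\tau}4+2\sqrt{\eta(2\tau+e)}+\eta\le\frac{\epsilon\tau}4+2\sqrt{2\eta\tau}+\frac e2+3\eta .
\]
For small enough $c$ this implies $e\le\epsilon\tau$, which is \eqref{eq:goal}.
\end{proof}

\begin{theorem}[Algorithm \ref{alg:ruler} Sample Complexity Bound]\label{thm:ruler}
In the setting of Theorem \ref{thm:random}, let $\sqrt D\le s\le d$. With probability $\ge1-\delta$, Algorithm \ref{alg:ruler} achieves $\norm{\tS-\bS}_F\le\epsilon\norm{\bS}_2$, and hence \eqref{eq:goal}, with ESC $O(s)$ and VSC
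\[
n=O\left(\min\left\{r^2,\frac{d^2D}{s^2}\right\}\frac{\log(1/\delta)}{\epsilon^2}\right).
\]
\end{theorem}
\begin{proof}
We have $m\le s+1$ and $mD\le2s^2$, so $|S|=O(s)$. By Proposition \ref{prop:round}, the $m$ largest distances contribute at most $m/s^2\le2D/s^2$ to $\sum_tp_t/m_t(S)$. If any distances remain, then $m\ge s^2/D$, and by Proposition \ref{prop:ruler} they contribute at most $1/m\le D/s^2$.

For a batch of $n_0$ samples, the two parts of \eqref{eq:var} give $\E(\hat a_t-a_t)^2\le\frac2{n_0}\min\{\norm{\bS}_2^2/m_t(S),\,a_0^2\}$. Therefore
\[
\E\norm{\M(\hat{\bv a})-\bS}_F^2=d^2\sum_tp_t\,\E(\hat a_t-a_t)^2\le\frac{2\norm{\bS}_2^2}{n_0}\min\left\{\frac{3d^2D}{s^2},\,r^2\right\}.
\]
For the stated $n$, each batch has error at most $\gamma=\epsilon\norm{\bS}_2/3$ with probability $\ge3/4$. We finish with the usual median argument. With probability $\ge1-\delta$, more than half of the batches have error at most $\gamma$. The selected ball then has radius at most $2\gamma$ and contains one of them, so its center has error at most $3\gamma$.
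\end{proof}

\begin{theorem}[Algorithm \ref{alg:tradeoff} Sample Complexity Bound]\label{thm:tradeoff}
In the setting of Theorem \ref{thm:random}, let $s\ge\sqrt D$. With probability $\ge9/10$, Algorithm \ref{alg:tradeoff} achieves \eqref{eq:goal} with ESC $O(s)$ and VSC
\[
n=O\left(\left(\frac{r^2D}{s^2}+\min\{r,D\}\right)\frac{\log^9(3rD)}{\epsilon^2}\right).
\]
\end{theorem}
\begin{proof}
At $s^2=r\max\{r,D\}$, the two terms in the bound are equal. So we may assume that $s^2\le r\max\{r,D\}$. Then $B:=r^2D/s^2\ge\min\{r,D\}$, and it suffices to show that $n\ge CL^9B/\epsilon^2$ samples are enough.

\emph{Parameters.} Note that $\log(3D)\le2L$. If $m=D+1$, then $s>DL$ and $mL\le2s$. If $m\le D$, then $s\le DL$ and $mL\le s+L\le3s$. In both cases $N$ is large enough for Lemma \ref{lem:far}. Since $mD\le2s^2$, the ESC is $O(s)$. We always have $m\le2D$, and if $r\le D$ then $m\le s^2/D+1\le2r$. Thus
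\begin{align}\label{eq:par1}
m\le2B,\qquad mr^2/s^2\le2B .
\end{align}
If $m\le D$, we also have
\begin{align}\label{eq:par2}
r^2/m\le L^2B,\qquad r^2/s\le LB,\qquad r=\sqrt{m\cdot r^2/m}\le2LB .
\end{align}

\emph{The initial estimate.} By \eqref{eq:par1} and $a_0\le r\tau$, the bound in Lemma \ref{lem:far} is $O(\tau^2L^2B/n)$. This proves the theorem when $m=D+1$, so assume that $m\le D$. Take $\bv v$ from Lemma \ref{lem:near} and let $\bv u=\hat{\bv a}-\bv a-\bv v$. By the two lemmas and \eqref{eq:par2}, with probability $\ge0.98$,
\begin{align}\label{eq:uv}
\frac{\norm{\M(\bv u)}_F}d\le C\tau\sqrt{\frac{L^2B}n},\qquad\frac{L^2}{\sqrt s}\wn{\bv v}\le\frac{CL^4r\tau}{\sqrt{sn}}\le C\tau\sqrt{\frac{L^9B}n}.
\end{align}

\emph{The correction.} We compare $\tilde{\bv a}$ with $\bv a^*=\bv a+\bv u=\hat{\bv a}-\bv v$. The lists $X,Y$ are independent of $\bv u$, so by Markov's inequality $\norm{\M(\bv u)_{X,Y}}_F/N\le10\norm{\M(\bv u)}_F/d$ with probability $\ge0.99$. Next apply \eqref{eq:subnorm} and Fact \ref{fact:kl} to the concatenation of $X$ and $Y$. With probability $\ge0.98$,
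\[
\frac{\norm{\bD_{X,Y}}_2}N\le C\tau\left(\sqrt{\frac{r(1+rL/s)}n}+\frac rn\right)\le C\tau\sqrt{\frac{L^2B}n},
\]
where we used \eqref{eq:par2}. Since $\M(\bv a^*)-\hS=\M(\bv u)-\bD$, these bounds and \eqref{eq:uv} give $\Psi(\bv a^*)\le C\tau\sqrt{L^9B/n}$.

Finally, with probability $\ge0.99$, Lemma \ref{lem:wiener} holds with $\lambda=O(L^4/s)$. Applying it to $\tilde{\bv a}-\bv a^*$ and using the triangle inequality,
\[
\norm{\M(\tilde{\bv a}-\bv a^*)}_2/d\le C\left(\Psi(\tilde{\bv a})+\Psi(\bv a^*)\right)\le2C\,\Psi(\bv a^*).
\]
Adding the bound on $\M(\bv u)$ from \eqref{eq:uv} gives $\norm{\M(\tilde{\bv a})-\bS}_2/d\le C\tau\sqrt{L^9B/n}\le\epsilon\tau$.
\end{proof}

\section{Lower Bounds}
Both lower bounds hide one sign at each distance in a set $T$. They allow the set of entries to be random. We begin with the form of Assouad's argument that they share.

\begin{lemma}\label{lem:assouad}
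Let $T$ be a set of $M$ positive distances. Let $U$ and $U_t$, $t\in T$, be disjoint sets of nodes such that $|U_t|=q$ and every node of $U_t$ is at distance $t$ from every node of $U$. Let $\bS^0$ be a shortest path covariance matrix that vanishes at the distances in $T$, let $\beta>0$, and put $\bS^\sigma=\bS^0+\beta\sum_{t\in T}\sigma_t\A_t$. Suppose that $\Omega\subseteq\{\pm1\}^T$ has $|\Omega|\ge0.99\cdot2^M$, and that:
\begin{enumerate}
\item[(a)] For all $\sigma\in\Omega$, $\bS^\sigma\succ\bv0$ and $\beta^2q|U|M\ge100\epsilon^2\norm{\bS^\sigma}_2^2$.
\item[(b)] For every $S$ with $|S|\le s$, there is $T_S\subseteq T$ with $|T_S|\ge M/2$ such that
\[
\norm{(\bS^\sigma_{S,S})^{-1/2}(\A_t)_{S,S}(\bS^\sigma_{S,S})^{-1/2}}_F^2\le\kappa\qquad\text{for all }t\in T_S,\ \sigma\in\Omega .
\]
\end{enumerate}
If an algorithm with ESC $s$ and VSC $n\ge1$ achieves \eqref{eq:goal} with probability $\ge2/3$ for every $\bS^\sigma$ with $\sigma\in\Omega$, then $n\beta^2\kappa>1/100$.
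\end{lemma}
\begin{proof}
Draw $\sigma$ uniformly from $\Omega$, and guess $\sigma_t$ to be the sign of $\one_{U_t}^T\tS\one_U$. By Cauchy--Schwarz, each wrong guess contributes at least $\beta^2q|U|$ to $\norm{(\tS-\bS^\sigma)\one_U}_2^2/|U|$. So by (a), at most $M/100$ guesses are wrong when \eqref{eq:goal} holds. The expected fraction of wrong guesses in $T_S$ is therefore at most $0.02+1/3<0.36$.

Now suppose that $n\beta^2\kappa\le1/100$. Condition on the algorithm's randomness, which fixes $S$, and take $t\in T_S$. Flipping coordinate $t$ pairs up at least a $0.98$ fraction of $\Omega$. For such a pair $\sigma,\sigma'$, let $1+\mu_i$ be the eigenvalues of $(\bS^\sigma_{S,S})^{-1}\bS^{\sigma'}_{S,S}$. By (b), $\sum_i\mu_i^2\le4\beta^2\kappa\le0.04/n$. The KL divergence between the two laws of the observations is
\[
\frac n2\sum_i\left(\mu_i-\log(1+\mu_i)\right)\le\frac n2\sum_i\mu_i^2\le0.02 .
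\]
By Pinsker's inequality their total variation distance is at most $0.1$. So the guess for $\sigma_t$ is wrong with probability at least $0.45$ on average over the pair. The expected fraction of wrong guesses in $T_S$ is then at least $0.98\cdot0.45>0.44$, a contradiction.
\end{proof}

\subsection{Full Rank Matrices}
The next theorem matches Theorem \ref{thm:ruler} up to a constant factor. It is larger by a factor $D$ than the bound of \cite{MM20}, which holds on every graph.

\begin{theorem}[Full Rank Lower Bound]\label{thm:lower1}
Let $D\ge2$, $d\ge2D$ and $\epsilon\le1/120$. There is a tree with $d$ nodes and diameter $D$ with the following property. Any algorithm with ESC $s$ and VSC $n$ that achieves \eqref{eq:goal} with probability $\ge2/3$, for all shortest path covariance matrices on this tree, has $s\ge\sqrt D/2$ and $n=\Omega(d^2D/(s^2\epsilon^2))$.
\end{theorem}
\begin{proof}
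Start from a path $v_0,\ldots,v_D$. Let $T=\{2,\ldots,D\}$ and $q=\lfloor d/(2D)\rfloor\ge d/(4D)$. For $t\in T$, let $U_t$ consist of $v_t$ and $q-1$ new leaves attached to $v_{t-1}$. Let $U$ consist of $v_0$ and enough new leaves attached to $v_1$ to bring the number of nodes to $d$. Then $|U|=d-1-(D-1)q\ge d/2$ and $M=D-1\ge D/2$.

Take $\bS^0=\bI$, $\beta=60\epsilon/d$ and $\Omega=\{\pm1\}^T$. Then $\norm{\bS^\sigma-\bI}_2\le\beta d\le1/2$ and $\beta^2q|U|M\ge225\epsilon^2$, so (a) holds. Since $\sum_tm_t(S)\le s^2$, at least half of the $t\in T$ have $m_t(S)\le\lfloor2s^2/M\rfloor$. So (b) holds with $\kappa=4\lfloor2s^2/M\rfloor$. Lemma \ref{lem:assouad} forces $\kappa>0$, which gives the bound on $s$, and it then gives the bound on $n$.
\end{proof}

\subsection{Matrices of Low Effective Rank}
When $D$ is much larger than $r$, perturbations of the identity have too large an effective rank. We instead perturb a matrix whose large eigenvalues come from cliques.

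\begin{theorem}[Effective Rank Lower Bound]\label{thm:lower2}
Let $r,D\ge C$ and $\epsilon\le c$. Suppose that an algorithm with ESC $s$ and VSC $n$ achieves \eqref{eq:goal} with probability $\ge2/3$, for all shortest path covariance matrices of effective rank at most $r$ on all graphs of diameter at most $D$. Then $n=\Omega(\min\{r,D\}/\epsilon^2)$. Moreover,
\[
\text{if}\quad s\le\frac{cr}{\epsilon^2\log^2(r/\epsilon)},\qquad\text{then}\quad s=\Omega(\sqrt D)\quad\text{and}\quad n=\Omega\left(\frac{r^2D}{s^2\epsilon^2}\right).
\]
\end{theorem}
\begin{proof}
Every matrix of dimension $d=\lfloor r\rfloor$ has effective rank at most $r$. So the first claim follows from Theorem \ref{thm:lower1} with this $d$, diameter $\min\{D,\lfloor d/2\rfloor\}$, and all $d$ entries read. That theorem also gives the second claim if $2D\le\lfloor r\rfloor$. Assume from now on that $2D>\lfloor r\rfloor$. For a small constant $c_1$, set
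\[
k=\left\lfloor\frac r{15}\right\rfloor,\quad D_0=\min\left\{D-3,\left\lceil\frac r{\epsilon^2}\right\rceil^2\right\},\quad M=\min\left\{D_0,\left\lfloor\frac{c_1k}{\epsilon^2\log(1/\epsilon)}\right\rfloor\right\},\quad\beta=\frac{30\epsilon}k.
\]
We choose $c$ small in terms of $c_1$, so that $k\le M\le D_0$.

\emph{The skeleton.} Take a path $v_0,\ldots,v_{D_0}$, and attach a leaf $u_j$ to each $v_j$ with $j\ge1$. Add nodes $h_1,\ldots,h_k$ that form a clique together with $v_0$, and attach a leaf $g_i$ to each $h_i$. Call this graph $\bar G$, and its distance matrices $\bar\A_t$. It has diameter $D_0+3\le D$ and at most $w:=4D_0+1$ nodes. Note that $\dist(g_i,u_j)=j+3$.

\emph{The distances.} We claim that some $T\subseteq\{4,\ldots,D_0+3\}$ of size $M$ has the following property: for every set $\bar S$ of at most $s$ nodes of $\bar G$,
\begin{align}\label{eq:hidden}
m_t(\bar S)\le\lfloor16s^2/D_0\rfloor\quad\text{for at least half of the }t\in T .
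\end{align}
For a given $\bar S$, at most $D_0/16$ distances violate the inequality. This proves the claim if $M=D_0$. Otherwise choose $T$ uniformly at random. Then \eqref{eq:hidden} fails for a given $\bar S$ with probability at most $2^M16^{-M/2}=2^{-M}$. There are at most $(w+1)^s$ sets $\bar S$, and the assumption on $s$ gives $(w+1)^s<2^M$. A union bound proves the claim.

\emph{The graph.} Form $G$ from $\bar G$ by replacing each $g_i$ with a clique of $Mw$ nodes, and each $u_{t-3}$, $t\in T$, with a clique $U_t$ of $q=kw$ nodes. All nodes of a new clique are joined to the neighbor of the leaf that it replaces. Let $U$ be the union of the cliques that replace the $g_i$. Then $|U|=kMw$, $d\le3kMw$, and the diameter is unchanged. Each node of $\bar G$ corresponds to a \emph{cell} of $G$, which is a new clique or a single node. Let $\bPi$ be the matrix that sums a vector over each cell. Then $\A_t=\bPi^T\bar\A_t\bPi$ for $t\ge2$.

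\emph{The base matrix.} Let $\bS^0=5\bI+\A_1$. The maximal cliques $Q$ of $G$ partition its edges, and each node lies in at most three of them. So $\bS^0\succeq2\bI+\sum_Q\one_Q\one_Q^T$. Each new clique $K$ forms a maximal clique together with its neighbor $y$, and these neighbors are distinct. Since $(\one_K^T\bv z+z_y)^2\ge\frac12(\one_K^T\bv z)^2-z_y^2$, we obtain
\begin{align}\label{eq:base}
\bS^0\succeq\bI+\tfrac12\sum_K\one_K\one_K^T\succeq\tfrac12\bPi^T\bPi .
\end{align}

\emph{The perturbation.} Let $e_t=\beta\sigma_t$ for $t\in T$ and $e_t=0$ otherwise. Put $\bar{\bv E}=\sum_te_t\bar\A_t$ and $H=\sup_\theta|\sum_te_te^{\mathrm it\theta}|$. We bound $\bar{\bv E}$ block by block. It vanishes among the nodes $h_i,g_i$, whose distances are at most $3$. Each of these $2k$ nodes has at most two other nodes at any distance $t\ge4$, so their rows together have Frobenius norm at most $2\beta\sqrt{kM}$. On the nodes $v_j,u_j$ there are four blocks, each a submatrix of a Toeplitz matrix $[e_{|i-j|+l}]_{i,j}$ with $l\in\{0,1,2\}$. Its symbol is $2\,\mathrm{Re}(e^{-\mathrm il\theta}\sum_te_te^{\mathrm it\theta})$, so its norm is at most $2H$. Hence $\norm{\bar{\bv E}}_2\le2\beta\sqrt{kM}+4H$.

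By Hoeffding's inequality and Fact \ref{fact:fourier}(ii), $H\le C\beta\sqrt{M\log D_0}$ on a set $\Omega$ containing a $0.99$ fraction of all sign vectors. Since $\log D_0\le Ck\log(1/\epsilon)$, on $\Omega$ we have
\[
\norm{\bar{\bv E}}_2\le C\beta\sqrt{kM\log(1/\epsilon)}\le30C\sqrt{c_1}\le1/4 .
\]
As $\bS^\sigma=\bS^0+\bPi^T\bar{\bv E}\bPi$, \eqref{eq:base} gives $\frac12\bS^0\preceq\bS^\sigma\preceq\frac32\bS^0$ for $\sigma\in\Omega$.

\emph{Applying Lemma \ref{lem:assouad}.} Restricting to a clique of size $Mw$ shows that $\norm{\bS^\sigma}_2\ge Mw$. So the effective rank is at most $5d/(Mw)\le15k\le r$. The maximum degree of $G$ is at most $Mw+k+2$, so $\norm{\bS^0}_2\le2Mw$ and $\norm{\bS^\sigma}_2\le3Mw$. Since $\beta^2q|U|M=900\epsilon^2M^2w^2$, condition (a) holds.

For (b), let $\bar S$ be the set of cells that meet $S$, and let $\bv B=\bPi_{\bar S,S}$. Then $\bS^\sigma_{S,S}\succeq\frac14\bv B^T\bv B$, that is, $\norm{\bv B(\bS^\sigma_{S,S})^{-1/2}}_2\le2$. Also $(\A_t)_{S,S}=\bv B^T(\bar\A_t)_{\bar S,\bar S}\bv B$. So the squared norm in (b) is at most $16\,m_t(\bar S)$, and by \eqref{eq:hidden} we may take $\kappa=16\lfloor16s^2/D_0\rfloor$.

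The lemma now gives $16s^2\ge D_0$ and $n=\Omega(k^2D_0/(s^2\epsilon^2))$. Since $16s^2<\lceil r/\epsilon^2\rceil^2$, we must have $D_0=D-3$, and both claims follow.
\end{proof}

\subsection{Matrices of Exactly Low Rank}\label{sec:rank}
The matrices in Theorem \ref{thm:lower2} have low effective rank but are nonsingular. We now show that on a graph with any branching, there are no nontrivial examples whose exact rank is much smaller than $D$.

\begin{theorem}[Rank Gap]
Suppose that $G$ has a node of degree at least $3$, and that $\bS$ is a shortest path covariance matrix on $G$ of rank $k$, where $1\le k\le D/6$. Then $a_{t+2}=a_t$ for all $t\le D-2$, and $k\le2$.
\end{theorem}
\begin{proof}
Write $\bS_{i,j}=\phi_i^T\phi_j$ with $\phi_i\in\R^k$. Along a geodesic with $k$ edges the vectors are linearly dependent, so for some $1\le h\le k$ the vector at position $h$ is a combination of the $h$ preceding ones. Such a relation depends only on the Gram matrix, which is the same for all geodesics of a given length. So the vectors along \emph{every} geodesic obey one fixed linear recurrence of order at most $k$.

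Let $v_0$ have degree at least $3$. Some node is at distance at least $D/2\ge3k$ from it, so there is a geodesic $v_{3k},\ldots,v_1,v_0$. Let $\psi$ be the term that the recurrence produces after $\phi_{v_{3k}},\ldots,\phi_{v_0}$. For a neighbor $u$ of $v_0$, the quantity $\dist(u,v_j)-j\in\{-1,0,1\}$ is nonincreasing in $j$. It is therefore constant on some $k$ consecutive indices $j,\ldots,j+k-1$. Then $v_{j+k-1},\ldots,v_j$, followed by a shortest path to $u$, is a geodesic. By the recurrence, $\phi_u$ equals $\phi_{v_1}$, $\phi_{v_0}$ or $\psi$, according as the constant is $-1$, $0$ or $1$.

Thus $v_0$ and three of its neighbors carry at most three different vectors, and two distinct nodes at distance at most $2$ share a vector. So $a_1=a_0$ or $a_2=a_0$. In the first case all vectors are equal, and hence $a_2=a_0$ in both cases. Then any two nodes at distance $2$ share a vector, which gives both conclusions.
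\end{proof}

Consequently, on any graph other than a path or a cycle, matrices of rank at most $k$ can be estimated with ESC $O(\sqrt k)$ and VSC $O(k^2\log(1/\delta)/\epsilon^2)$, with no dependence on $D$. If $D<6k$ this is Theorem \ref{thm:ruler}. Otherwise it is enough to estimate $a_0$ and $a_1$ to within $\epsilon a_0/2$ from two adjacent nodes.

\section{Conclusion and Future Work}
For shortest path covariance matrices, a small effective rank reduces the number of sensors needed from $\sqrt D$ to nearly $\log D$, on every graph. We have also determined, up to logarithmic factors, the worst-case number of samples needed for each number of sensors. Several questions remain.
\begin{enumerate}
\item Our full rank bounds are tight up to constants, but those in terms of effective rank are not. What are the correct logarithmic factors, and how does the VSC behave when $s$ is close to $r/\epsilon^2$?
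\item Paths and stars need fewer samples than the tree in Theorem \ref{thm:lower1}. Is there an efficiently computable quantity that describes the optimal tradeoff for each individual graph?
\item Our lower bounds assume that the same entries are read in every sample. How much can be gained if the entries may be chosen adaptively?
\end{enumerate}

\end{document}
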